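# Regulation-Triggered Adaptive Control with Nonlinear Parameterization: A Necessary and Sufficient Condition on Compact Parameter Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regulation-triggered batch least squares is known to give a $KL$ estimate, without excitation, for linearly parameterized plants with known smooth stabilizers. We let the unknown parameter $\theta$ enter through a known nonlinearity $\psi(w,\theta)$, continuous in $\theta$ and locally Lipschitz in $w$. The state is measured exactly and there are no disturbances. For a compact parameter set, we prove the following equivalence: every plant built from $\psi$ that is uniformly asymptotically controllable for known $\theta$ can be adaptively regulated if and only if $\psi$ has no *evasion tree*, a certain infinite tree of partial observations of $\theta$.

When there is no such tree, a rule for choosing among the least-squares minimizers achieves regulation with finitely many changes of the estimate. A $KL$ estimate is obtained if, in addition, $\psi$ has finite rank or the known-parameter plants are exponentially controllable. When there is a tree, some exponentially controllable plant built from $\psi$ cannot be kept bounded by any deterministic controller. The condition holds for linear and analytic parameterizations, for one-sided dead zones, and for almost every scalar locally Lipschitz nonlinearity. It fails for a rectified linear unit with one unknown weight.

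## 1. Introduction

Most of nonlinear adaptive control assumes that the unknown parameters enter linearly [14,19]. Even then, convergence is usually not uniform in the absence of excitation. Designs with $KL$ or practical $KL$ estimates have been developed for matched and strict-feedback plants [10,13].

Nonlinear parameterizations have been treated under structural assumptions, such as convexity or concavity [3], monotonicity [20,25], or a triangular form that permits domination [16]. Supervisory and falsification methods select among candidate controllers [1,8,22]. The method of [9] combines robust controllers with the selection of data-consistent models. In discrete time, Li [15] recently analyzed nonlinear least squares with certainty equivalence for models whose differences grow at most linearly. That paper also shows by example that a poor choice among minimizers can destabilize the loop. Limits of feedback caused by growth, also in discrete time, are studied in [18,26].

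The work closest to ours is that of Karafyllis, Kontorinaki and Krstic [11], which builds on [12]. They consider

$$\dot x=f(x,u)+g(x,u)\theta \tag{1.1}$$

with $\theta$ in a closed convex subset of $\mathbb R^l$. They assume only a family of smooth stabilizers and Lyapunov functions for the known-parameter plants. Their main theorem (Theorem 4.1 in [11]) gives a $KL$ estimate for the state. The parameter estimate changes at most $l$ times, and its final value reproduces the observed dynamics exactly. The proof rests on linearity: each change lowers the dimension of a null space.

We ask which nonlinearities $\psi$ can take the place of $\theta$ in (1.1). Thus we study

$$\dot x=F(x,u,\theta):=f(x,u)+g(x,u)\,\psi(\varphi(x,u),\theta),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ \theta\in\Theta . \tag{1.2}$$

The answer is a condition on $\psi$ alone, which we call being *tree-free*. With exact state measurement and no disturbances, we prove the following.

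(i) If $\psi$ is tree-free, uniform asymptotic controllability of the known-parameter plants suffices for adaptive regulation. The estimate changes finitely many times and its final value reproduces the data. If $\psi$ has finite rank, a $KL$ estimate holds as well. This contains the linear case.

(ii) If $\psi$ is tree-free and the known-parameter plants are exponentially controllable with rate $\sigma$, an exponential $KL$ estimate is achievable with any rate $\lambda<\sigma$, whatever the rank.

(iii) If $\Theta$ is compact and $\psi$ is not tree-free, there are smooth $f,g,\varphi$ for which the known-parameter plants are exponentially controllable, but no deterministic controller keeps all solutions bounded.

To our knowledge, no necessary and sufficient condition of this kind was previously available.

The least-squares cost and the idea of triggering on the regulation error come from [11,12]. Our trees and ranks adapt ideas from learning theory: mistake trees [17], equivalence queries [2], and infinite trees with ordinal ranks [4]. Since certainty equivalence needs an actual model, the relevant learners are the proper ones, studied in [5,7]. The chains of Section 5 are an exact form of the eluder sequences of [21]. The contributions here are the link with nonlinear stabilization, the compactness argument that yields uniform estimates, and the realization of an arbitrary tree by a plant in $\mathbb R^3$.

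Section 2 states the assumptions and Section 3 describes the controllers. The main results are in Section 4, examples in Section 5, and proofs in Section 6. Section 7 lists what remains open.

**Notation.**
* $|x|$ is the Euclidean norm, $x'$ is the transpose, $\|A\|$ is the Frobenius norm, and $s^+=\max(s,0)$.
* $KL$ is the class of continuous $\beta:\mathbb R_+^2\to\mathbb R_+$ that are zero at zero and strictly increasing in the first argument, and non-increasing with limit zero in the second.
* $\chi$ is a fixed $C^\infty$ non-decreasing function that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$, and $1$ on $[1,\infty)$.
* We write $z=(x,u)$.

## 2. Problem Formulation and Assumptions

The maps $f,g,\varphi$ in (1.2) are locally Lipschitz, with $f(0,0)=0$ and $g(0,0)=0$. The set $\Theta$ is a metric space, given as a union of non-empty compact sets $K_1\subseteq K_2\subseteq\cdots$. When $\Theta$ is compact we take $K_N=\Theta$. The map $\psi:\mathbb R^p\times\Theta\to\mathbb R^q$ is continuous. It is Lipschitz in $w$ on bounded sets, uniformly on each $K_N$.

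A *controller* is a deterministic rule that determines $u(t)$ from the restriction of $x$ to $[0,t]$. It must generate measurable, locally bounded inputs. It must also give at most one closed-loop solution on each bounded interval, for each $\theta$ and $x(0)$. It may use unlimited memory and full knowledge of $F$.

A *nominal law* has the form $u=v(t)+k(x)$. Here $v$ is piecewise continuous and right-continuous, and $k$ is locally Lipschitz with $k(0)=0$.

**(A1)** *For each $N$ there is $\beta_N\in KL$ with the following property. To each $\vartheta\in K_N$ and $\xi\in\mathbb R^n$ a nominal law is assigned, with $v=0$ if $\xi=0$, such that the solution of*

$$\dot y=F(y,v(t)+k(y),\vartheta),\qquad y(0)=\xi \tag{2.1}$$

*satisfies $|y(t)|\le\beta_N(|\xi|,t)$ for all $t\ge0$.*

Taking $k=0$ shows that (A1) asks only for uniform asymptotic controllability. Its exponential version is the following.

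**(A2)** *Assumption (A1) holds with $\beta_N(r,t)=C_N(r)e^{-\sigma t}r$, where $\sigma>0$ and $C_N\ge1$ is continuous and non-decreasing. Moreover, $|v(t)|\le C_N(|\xi|)|\xi|$, and $k$ has Lipschitz constant at most $C_N(r)$ on each ball $|x|\le r$.*

Assumptions (H1), (H2) of [11] provide a smooth feedback $k(\theta,x)$ and a function $V(\theta,x)$ with $\dot V\le-2\sigma V$. On each compact parameter set they give $\alpha_1(|x|)\le V\le\alpha_2(|x|)$ for some $\alpha_1,\alpha_2$ of class $K_\infty$. Hence they imply (A1), with $v=0$ and $\beta_N(r,t)=\alpha_1^{-1}(e^{-2\sigma t}\alpha_2(r))$. They imply (A2) if $V$ also has quadratic upper and lower bounds near the origin, uniformly on compact parameter sets.

An *observation* is a triple $o=(c,w,\gamma)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$ with $|c|=1$. It defines the closed set

$$[o]:=\{\vartheta\in\Theta:\ c'\psi(w,\vartheta)=\gamma\}.$$

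We say that $\vartheta$ *agrees* with $o$ if $\vartheta\in[o]$. Otherwise $o$ *contradicts* $\vartheta$.

**Definition 2.1:** *Let $K\subseteq\Theta$ be non-empty and compact. An evasion tree on $K$ is an infinite rooted tree in which every node has finitely many children and every node other than the root carries an observation, such that:*

**(T1)** *for each node, every $\vartheta\in K$ is contradicted by the observation of some child of that node;*

**(T2)** *for each node $\nu$, the set $Z(\nu)$ of points of $K$ that agree with all observations on the path from the root to $\nu$ is non-empty.*

*We call $\psi$ tree-free on $K$ if no such tree exists.*

In an evasion tree, any model the designer picks can be disproved by an observation that is compatible with the past, and this can go on forever.

## 3. Choosing Among the Least-Squares Minimizers

Let $S(0)=\Theta$. For $t>0$, let $S(t)$ be the set of minimizers over $\Theta$ of the batch cost

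$$H_t(\vartheta)=\int_0^t\!\!\int_0^t\Big|x(a)-x(b)-\int_b^aF(z(s),\vartheta)\,ds\Big|^2da\,db .$$

We have $H_t(\theta)=0$, and our inputs are right-continuous. Therefore

$$S(t)=\{\vartheta\in\Theta:\ F(z(s),\vartheta)=F(z(s),\theta)\text{ for all }s\in[0,t)\}. \tag{3.1}$$

Each non-zero row of $g(z(s))$, normalized to a unit vector $c'$, gives the observation $(c,w,c'\psi(w,\theta))$ with $w=\varphi(z(s))$. We say that it is *recorded* at time $s$. By (3.1), $S(t)$ consists of the parameters that agree with every observation recorded before $t$. These sets are closed, decrease with $t$, and contain $\theta$.

**Rank and centers.** Fix a non-empty compact $K\subseteq\Theta$. For compact $S\subseteq K$ and ordinals $\alpha$, define recursively:

* $\operatorname{rk}S\ge0$ if $S\ne\emptyset$;
* $\operatorname{rk}S\ge\alpha+1$ if every $\vartheta\in K$ is contradicted by some $o$ with $\operatorname{rk}(S\cap[o])\ge\alpha$;
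* for a limit ordinal $\alpha$, $\operatorname{rk}S\ge\alpha$ if $\operatorname{rk}S\ge\alpha_0$ for all $\alpha_0<\alpha$.

By induction, each of these properties passes to larger sets and to smaller ordinals. If there is a largest $\alpha$ with $\operatorname{rk}S\ge\alpha$, we call $S$ *ranked* and set $\operatorname{rk}S=\alpha$. We put $\operatorname{rk}\emptyset=-1$. For a non-empty ranked set $S$ there is $\vartheta\in K$ such that

$$\operatorname{rk}(S\cap[o])<\operatorname{rk}S\quad\text{for every }o\text{ that contradicts }\vartheta. \tag{3.2}$$

We fix one such point and call it the *center* of $S$. If $S$ is the intersection of $K$ with a family of sets $[o]$, its center lies in $S$. Otherwise (3.2) would give $\operatorname{rk}S<\operatorname{rk}S$.

We also need a version with margins. A *schedule* is a sequence of pairs of positive numbers $(R_j,\varepsilon_j)_{j\ge0}$. An observation *$j$-refutes* $\vartheta$ if

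$$|w|\le R_j\quad\text{and}\quad|c'\psi(w,\vartheta)-\gamma|\ge\varepsilon_j .$$

Put $\operatorname{rk}_jS\ge0$ if $S\neq\emptyset$. For an integer $d\ge0$, put $\operatorname{rk}_jS\ge d+1$ if every $\vartheta\in K$ is $j$-refuted by some $o$ with $\operatorname{rk}_{j+1}(S\cap[o])\ge d$. The same monotonicity holds. If $S\ne\emptyset$ and $\operatorname{rk}_jS$ is finite, we fix a *$j$-center* of $S$, namely a point $\vartheta\in K$ such that

$$\operatorname{rk}_{j+1}(S\cap[o])<\operatorname{rk}_jS\quad\text{for every }o\text{ that }j\text{-refutes }\vartheta. \tag{3.3}$$

**Lemma 3.1:** *(a) $\psi$ is tree-free on $K$ if and only if $K$ is ranked. (b) If $\psi$ is tree-free on $K$, then $\operatorname{rk}_0K$ is finite for every schedule.*

The two controllers below assume that $\psi$ is tree-free on each $K_N$. Ranks and centers of subsets of $K_N$ are taken with $K=K_N$.

**Controller I.** Assume (A1) and fix $T>0$. At $s=0$ and at each switching time $s$, let $N$ be the least index with $S(s)\cap K_N\neq\emptyset$. Set

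$$\hat\theta=\text{center of }S(s)\cap K_N,\qquad u(t)=v(t-s)+k(x(t)), \tag{3.4}$$

using the nominal law assigned to $\hat\theta$ and $\xi=x(s)$. The event times are $\tau_0=0$ and

$$\tau_{i+1}=\min\Big(\tau_i+T,\ \inf\{t>\tau_i:\ |x(t)|>2\beta_N(|x(s)|,t-s)\}\Big), \tag{3.5}$$

where $s$ is the most recent time at which (3.4) was applied. If $\hat\theta\in S(\tau_{i+1})$, nothing is changed. Otherwise $\tau_{i+1}$ is a switching time.

**Controller II.** Assume (A2) and fix $\lambda\in(0,\sigma)$. For each pair of positive integers $(N,\rho_0)$ define

$$B_j=C_N(\rho_j),\qquad \rho_{j+1}=2B_j\rho_j,\qquad T_j=\frac{\ln(2B_j)}{\sigma-\lambda},\qquad j\ge0. \tag{3.6}$$

Consider any $\vartheta\in K_N$, any $|\xi|\le\rho_j$, and the law assigned to them. On the ball $|x|\le2B_j|\xi|$, (A2) gives

$$|v(t)+k(x)|\le B_j\big(1+2C_N(\rho_{j+1})\big)|\xi| .$$

Recall that $g(0,0)=0$. Hence there are positive constants $R_j,G_j,\Lambda_j$, depending only on $(N,\rho_0,j)$, such that on this ball, with $u=v(t)+k(x)$,

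$$|\varphi(x,u)|\le R_j,\qquad\|g(x,u)\|\le G_j|\xi|,\qquad x\mapsto F(x,v(t)+k(x),\vartheta)\text{ is }\Lambda_j\text{-Lipschitz}. \tag{3.7}$$

The schedule of the pair $(N,\rho_0)$ consists of the numbers $R_j$ and

$$\varepsilon_j=\frac{e^{-(\lambda+\Lambda_j)T_j}}{4G_jT_j}. \tag{3.8}$$

The controller works in *stages*, the first of which starts at time $0$. A stage that starts at time $t$ uses the least $N$ with $S(t)\cap K_N\ne\emptyset$, and $\rho_0=\max(1,\lceil|x(t)|\rceil)$. It begins at level $j=0$, with $\hat\theta$ the $0$-center of $S(t)\cap K_N$.

A stage is divided into *episodes*. An episode that starts at time $s$ applies the nominal law assigned to $\hat\theta$ and $\xi=x(s)$. If $\xi=0$, the input is zero from then on. Otherwise let $y$ solve (2.1) with $\vartheta=\hat\theta$. The episode *fails* at the first $t\le s+T_j$ with

$$|x(t)-y(t-s)|=\tfrac12e^{-\lambda T_j}|\xi|. \tag{3.9}$$

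There are three cases.

* If there is no failure, a new episode starts at $s+T_j$ with the same estimate and level.
* After a failure at $t$ with $S(t)\cap K_N\neq\emptyset$, the level becomes $j+1$. A new episode starts, with $\hat\theta$ the $(j+1)$-center of $S(t)\cap K_N$.
* After a failure at $t$ with $S(t)\cap K_N=\emptyset$, a new stage starts.

## 4. Statements of Stability Results

Our first result extends the main theorem of [11].

**Theorem 4.1:** *Suppose that (A1) holds and that $\psi$ is tree-free on each $K_N$. Apply Controller I to (1.2).*

*(a) For every $\theta\in\Theta$ and $x(0)=x_0\in\mathbb R^n$, the solution is unique and exists for all $t\geq0$. There are finitely many switchings. The final estimate $\theta_s$ satisfies*

$$g(z(t))\big(\psi(\varphi(z(t)),\theta)-\psi(\varphi(z(t)),\theta_s)\big)=0\quad\text{for all }t\ge0. \tag{4.1}$$

*After the last switching, $x$ is the nominal solution for $\theta_s$. In particular, $x(t)\to0$.*

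*(b) Suppose that every $d_N:=\operatorname{rk}K_N$ is finite. Then for each $N$ there is $\omega_N\in KL$ such that, for all $\theta\in K_N$ and $x_0\in\mathbb R^n$, there are at most $d_1+\dots+d_N+N-1$ switchings and*

$$|x(t)|\le\omega_N(|x_0|,t)\quad\text{for all }t\ge0 .$$

*If the functions $\beta_N$ have the exponential form in (A2), one can take $\omega_N(r,t)=M_N(r)e^{-\sigma t}r$. Here $M_N$ is constant when $C_1,\dots,C_N$ are constant.*

*(c) If $\Theta\subseteq\mathbb R^l$ and $\psi(w,\theta)=\theta$, then $d_N\le l$ and there are at most $l$ switchings in total.*

**Remarks on Theorem 4.1:** **(a)** In the setting of [11], with initial estimate $\hat\theta_0$, take $K_N=\{\vartheta\in\Theta:|\vartheta-\hat\theta_0|\le N-1\}$. This recovers the $KL$ estimate, the bound of $l$ switchings and the identity (4.1), for a controller with a different trigger and selection rule. **(b)** The estimate in use after $\tau_i\le iT$ fits all earlier data, and a correct estimate is never changed. So an observability assumption such as (H3) of [11] gives finite-time identification, as it does there. **(c)** The proof uses $f(0,0)=0$ and $g(0,0)=0$ only through $F(0,0,\cdot)=0$. With $g=I$ and $\psi=F$, the theorem therefore applies to a general right-hand side.

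The next result gives a uniform estimate with no restriction on the rank.

**Theorem 4.2:** *Suppose that (A2) holds and that $\psi$ is tree-free on each $K_N$. Let $\lambda\in(0,\sigma)$ and apply Controller II. For each $N$ there are continuous non-decreasing functions $L_N,M_N$ with the following property. For all $\theta\in K_N$ and $x_0\in\mathbb R^n$, the solution is unique and exists for all $t\ge0$, the estimate changes at most $L_N(|x_0|)$ times, and*

$$|x(t)|\le M_N(|x_0|)\,e^{-\lambda t}|x_0|\quad\text{for all }t\ge0. \tag{4.2}$$

On a compact parameter set, the condition on $\psi$ cannot be weakened.

**Theorem 4.3:** *Let $\Theta$ be compact and suppose that $\psi$ has an evasion tree on $\Theta$. Then there are $C^\infty$ maps $f,g,\varphi$, with $n=3$ and $m=4$, such that:*

*(a) the plant (1.2) satisfies (A2) with $\sigma=1$;*

*(b) for every controller there is $\theta\in\Theta$ for which the closed loop has no bounded solution on $\mathbb R_+$ with $x(0)=(1,0,0)'$.*

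Since (A2) implies (A1), the three theorems give the following characterization.

**Corollary 4.4:** *Let $\Theta$ be compact and fix $\psi$. The following statements are equivalent.*

*(i) $\psi$ is tree-free on $\Theta$.*

*(ii) Every plant (1.2) that satisfies (A1) has a controller under which $x(t)\to0$ for all $\theta$ and $x_0$.*

*(iii) Every plant (1.2) that satisfies (A2) has, for each $\lambda\in(0,\sigma)$, a controller that achieves (4.2).*

*(iv) Every plant (1.2) with smooth $f,g,\varphi$ that satisfies (A2) has a controller under which all solutions exist on $\mathbb R_+$ and are bounded.*

## 5. Examples

In this section $K$ is a non-empty compact subset of $\Theta\subseteq\mathbb R^l$.

A *chain* in $K$ is a finite or infinite sequence $(o_j,\vartheta_j)$ with two properties. First, $\vartheta_j\in K$ agrees with $o_1,\dots,o_{j-1}$ and is contradicted by $o_j$. Second, some $\theta\in K$ agrees with all the $o_j$. Bounding the length of chains is often the easiest way to check our condition.

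**Proposition 5.1:**

*(a) If every $[o]$ is the intersection of $\Theta$ with an affine subspace, then $\operatorname{rk}K\le l$. This covers $\psi=\theta$, and $\psi=a(w_1'\theta+w_2)$ with $a$ strictly increasing.*

*(b) If $\psi(w,\cdot)$ is real-analytic on an open set $U\supseteq K$ for every $w$, then $\psi$ is tree-free on $K$.*

*(c) If each function $c'\psi(w,\cdot)$ is either constant or countable-to-one on $K$, then $\psi$ is tree-free on $K$. In particular, this holds for every $\psi$ when $K$ is countable.*

*(d) The dead zone $\psi=\theta_1(w-\theta_2)^+$ has $\operatorname{rk}K\le2$ whenever $\theta_1\neq0$ on $K$.*

*(e) Let $\psi:\mathbb R^p\times\mathbb R^l\to\mathbb R$ be locally Lipschitz and let $L=2(p+l)+3$. For Lebesgue almost every polynomial $P(w,\theta)$ of degree at most $L^2$, the nonlinearity $\psi+P$ has $\operatorname{rk}K<L$ for every $K$.*

*(f) The rectified linear unit $\psi=(w_1\theta+w_2)^+$ has an evasion tree on $[0,1]$.*

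By (a), (d) and (e), the $KL$ estimate of Theorem 4.1 holds for many nonlinearities that are not differentiable. By (a) and (f), a leaky rectifier is admissible, while the ordinary rectifier is not.

The choice of minimizer matters in (d). For $\theta_1=1$ and $\theta_2\in[0,1]$, the observations $\psi(w_j,\theta)=0$ with $w_j\uparrow1$ form an infinite chain. On such data, a rule that picks the minimizer nearest to the previous estimate, starting from $\theta_2=0$, switches forever.

The plant in Theorem 4.3 is controlled for known $\theta$ by open-loop laws. The next example shows that a condition on $\psi$ is needed even when smooth stabilizers are available. Let $\Theta=[0,1]$, $r^2=x_1^2+x_2^2$ and $\eta=x_3-\theta r^2$. Consider

$$\begin{aligned}\dot x_1&=\kappa x_1-x_2,\qquad \dot x_2=x_1+\kappa x_2,\qquad \dot x_3=2\kappa x_3+\chi(-x_1)u,\\ \kappa&=-1+4\chi(x_1-1)\,\chi(\eta^2-1).\end{aligned} \tag{5.1}$$

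This has the form (1.2), with $\varphi=(x_3,r^2)$ and $\psi(w,\theta)=\chi((w_1-\theta w_2)^2-1)$.

**Proposition 5.2:** *The plant (5.1) satisfies (H1), (H2) of [11], with smooth $k$ and $V$, and it satisfies (A2). For every controller there is $\theta\in[0,1]$ for which the closed loop has no bounded solution on $\mathbb R_+$ with $x(0)=(0,-100,0)'$.*

## 6. Proofs of Results

**Proof of Lemma 3.1:** Both parts use the following claim.

**Claim 1:** *Let $\mathcal L_0,\mathcal L_1,\dots$ be families of non-empty compact subsets of $K$, with $K\in\mathcal L_0$. Suppose that for each $S\in\mathcal L_j$ and $\vartheta\in K$, some $o$ contradicts $\vartheta$ and satisfies $S\cap[o]\in\mathcal L_{j+1}$. Then there is an evasion tree on $K$.*

**Proof of Claim 1:** Let $\nu$ be a node at depth $j$ with $Z(\nu)\in\mathcal L_j$. The root is such a node. The open sets $K\setminus[o]$, taken over all $o$ with $Z(\nu)\cap[o]\in\mathcal L_{j+1}$, cover $K$. Choose a finite subcover and attach the corresponding observations as the children of $\nu$. Repeating this at every node gives (T1) and (T2). ◁

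(a) Let $S$ be non-empty and not ranked, and let $\vartheta\in K$. Suppose that $S\cap[o]$ were empty or ranked for every $o$ that contradicts $\vartheta$. For an ordinal $\alpha$ larger than all these ranks, $\operatorname{rk}S\ge\alpha+1$ would then fail, which is impossible. So if $K$ is not ranked, Claim 1 applies with each $\mathcal L_j$ the family of non-empty sets that are not ranked.

Conversely, suppose a tree exists. Induction on $\alpha$, using (T1) and (T2), gives $\operatorname{rk}Z(\nu)\ge\alpha$ for all nodes $\nu$ and all $\alpha$. Hence $K$ is not ranked.

(b) We first show that the ranks with margins are upper semicontinuous.

**Claim 2:** *Let $S,S_1,S_2,\dots$ be compact subsets of $K$. Suppose that $S$ contains every limit point of every sequence $\theta_i\in S_i$. If $\operatorname{rk}_jS_i\ge d$ for all large $i$, then $\operatorname{rk}_jS\ge d$.*

**Proof of Claim 2:** We use induction on $d$, for all $j$ at once. The case $d=0$ follows from compactness of $K$.

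Suppose that $\operatorname{rk}_jS_i\ge d+1$ for large $i$, and fix $\vartheta\in K$. There are observations $o_i=(c_i,w_i,\gamma_i)$ that $j$-refute $\vartheta$ and satisfy $\operatorname{rk}_{j+1}(S_i\cap[o_i])\ge d$. We have $|c_i|=1$ and $|w_i|\le R_j$. The numbers $\gamma_i$ are bounded because $K\cap[o_i]\ne\emptyset$. Pass to a subsequence with $o_i\to o$.

By continuity of $\psi$, the observation $o$ also $j$-refutes $\vartheta$. Moreover, $S\cap[o]$ contains all limit points of sequences taken from the sets $S_i\cap[o_i]$. The induction hypothesis gives $\operatorname{rk}_{j+1}(S\cap[o])\ge d$. Since $\vartheta$ was arbitrary, $\operatorname{rk}_jS\ge d+1$. ◁

Let $\mathcal L_j$ be the family of sets with $\operatorname{rk}_jS\ge d$ for all integers $d$. Take $S\in\mathcal L_j$ and $\vartheta\in K$. For each $d$, choose $o_d$ that $j$-refutes $\vartheta$ and satisfies $\operatorname{rk}_{j+1}(S\cap[o_d])\ge d$. As above, a subsequence converges to some $o$ that $j$-refutes $\vartheta$. By Claim 2, $S\cap[o]\in\mathcal L_{j+1}$. So if $\operatorname{rk}_0K$ were infinite, Claim 1 would give a tree. ◁

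**Proof of Theorem 4.1:** Let $\theta\in K_{N^*}$. Since $\theta\in S(t)$ for all $t$, the index $N$ used by the controller never exceeds $N^*$. It also never decreases.

Let $s$ be a time at which (3.4) is applied. If $x(s)=0$, then $x$ and $u$ remain zero and no later switching occurs. Suppose that $x(s)\ne0$. Until the next switching, (3.5) enforces

$$|x(t)|\le2\beta_N(|x(s)|,t-s). \tag{6.1}$$

Thus the solution, which is unique by the Lipschitz assumptions, exists up to each event.

Suppose that $\hat\theta\in S(\tau_{i+1})$. By (3.1), $x(s+\cdot)$ solves (2.1) with $\vartheta=\hat\theta$ up to that event. It therefore satisfies (6.1) with $1$ in place of $2$. So the envelope is not reached, and $\tau_{i+1}=\tau_i+T$. In particular, each interval between events starts strictly inside the envelope and has positive length.

Now let $s'$ be the switching time that follows $s$. Some observation $o$ recorded before $s'$ contradicts $\hat\theta$, and

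$$S(s')\cap K_N\subseteq S(s)\cap K_N\cap[o].$$

By (3.2), either $S(s')\cap K_N$ is empty, in which case $N$ increases, or its rank is smaller than that of $S(s)\cap K_N$. There is no infinite decreasing sequence of ordinals. Hence there are finitely many switchings.

After the last switching, events are $T$ apart. So the solution exists for all $t\ge0$, and $\theta_s\in S(t)$ for all $t$. This gives (4.1) and shows that $x$ is the nominal solution from then on. Part (a) is proved.

For (b), the rule (3.4) is applied at most $d_N+1$ times with index $N$. So the number of switchings is at most

$$L=\sum_{N\le N^*}(d_N+1)-1 .$$

Put $\beta=2\max_{N\le N^*}\beta_N$ and define $KL$ functions by

$$\omega^{(0)}=\beta,\qquad\omega^{(j+1)}(r,t)=\beta\big(\omega^{(j)}(r,0),t/2\big)+\beta\big(\omega^{(j)}(r,t/2),0\big).$$

Let $s_0=0$, and let $s_1<s_2<\cdots$ be the switching times. We claim that $|x(t)|\le\omega^{(j)}(|x_0|,t)$ from $s_j$ to the next switching, or for all $t\ge s_j$ if there is none. For $j=0$ this is (6.1). If it holds for $j$, then on the next interval

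$$|x(t)|\le\beta\big(\omega^{(j)}(|x_0|,s_{j+1}),\,t-s_{j+1}\big)\le\omega^{(j+1)}(|x_0|,t),$$

because one of $s_{j+1}$ and $t-s_{j+1}$ is at least $t/2$. Hence $\omega=\sum_{j\le L}\omega^{(j)}$ is the required $KL$ function.

In the exponential case put $C=\max_{N\le N^*}C_N$. Since $|x(s_j)|\le\omega(|x_0|,0)$, multiplying the estimates (6.1) gives

$$|x(t)|\le\big(2C(\omega(|x_0|,0))\big)^{L+1}e^{-\sigma t}|x_0| .$$

For (c), the bound $d_N\le l$ is Proposition 5.1(a). The observations recorded before $t$ define an affine subspace of $\mathbb R^l$ that contains $\theta$. The center chosen at $s$ lies in this subspace at time $s$, but not at the next switching time. So the dimension drops at every switching. ◁

**Proof of Theorem 4.2:** Consider an episode at level $j$ that starts at time $s$, with $0<|\xi|\le\rho_j$. By (A2) and (3.9), throughout the episode

$$|x(t)|\le B_je^{-\sigma(t-s)}|\xi|+\tfrac12e^{-\lambda T_j}|\xi|\le2B_je^{-\lambda(t-s)}|\xi|. \tag{6.2}$$

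Hence the solution exists until the episode ends. By (3.6), $B_je^{-\sigma T_j}=\frac12e^{-\lambda T_j}$. So if the episode does not fail, then

$$|x(s+T_j)|\le e^{-\lambda T_j}|\xi|. \tag{6.3}$$

If it fails, it ends with $|x|\le\rho_{j+1}$. By induction, every episode at level $j$ starts with $|\xi|\le\rho_j$.

**Claim 3:** *If an episode at level $j$ fails at time $t$, then some observation recorded in $[s,t)$ $j$-refutes $\hat\theta$.*

**Proof of Claim 3:** By (6.2), the bounds (3.7) apply during the episode. So all observations recorded in it have $|w|\le R_j$. Suppose that none of them $j$-refutes $\hat\theta$. Estimating row by row gives

$$|F(z,\theta)-F(z,\hat\theta)|\le\varepsilon_j\|g(z)\|\le\varepsilon_jG_j|\xi|\quad\text{on }[s,t).$$

Both $x$ and $y$ stay in the ball of radius $2B_j|\xi|$. Gronwall's inequality and (3.8) then give

$$|x(t)-y(t-s)|\le\varepsilon_jG_jT_je^{\Lambda_jT_j}|\xi|=\tfrac14e^{-\lambda T_j}|\xi|,$$

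contrary to (3.9). ◁

Let $S$ be the set whose $j$-center is $\hat\theta$, and let $o$ be the observation from Claim 3. Then $S(t)\cap K_N\subseteq S\cap[o]$. So (3.3) gives

$$\operatorname{rk}_{j+1}(S(t)\cap K_N)<\operatorname{rk}_jS .$$

Let $d=\operatorname{rk}_0K_N$ for the schedule of the current stage. It is finite by Lemma 3.1(b). It follows that all the centers used by the controller exist. The stage uses only levels $j\le d$, contains at most $d+1$ failures, and keeps $|x|\le\rho_{d+1}$.

Now fix $N^*$ and $R$, and let $\theta\in K_{N^*}$ and $|x_0|\le R$. The indices of successive stages increase strictly and do not exceed $N^*$. Only finitely many pairs $(N,\rho_0)$ are possible for the first stage. By the bound $|x|\le\rho_{d+1}$, each pair allows only finitely many pairs for the next stage.

Hence there are constants $L$ and $B$, depending only on $N^*$ and $R$, such that there are at most $L$ failures in total and $2B_j\le B$ in every episode. An episode without failure lasts at least $\ln2/(\sigma-\lambda)$. So the solution exists for all $t\ge0$.

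Let $\bar s$ be $0$ or a failure time. Up to the next failure, (6.2) and (6.3) give

$$|x(t)|\le Be^{-\lambda(t-\bar s)}|x(\bar s)| .$$

Therefore $|x(t)|\le B^{L+1}e^{-\lambda t}|x_0|$ for all $t\ge0$. Taking continuous non-decreasing majorants of $L$ and $B^{L+1}$ as functions of $R$ completes the proof. ◁

**Proof of Theorem 4.3:** We place copies of the nodes of the tree along the real line. The plant is then built so that a controller can inspect the observations of only one branch.

**Claim 4:** *There are intervals $I_i=[m_i-3\ell_i,m_i+3\ell_i]$ with $\ell_i>0$, and nodes $\nu_i$ other than the root, for $i\ge1$, such that:*

*(P1) if $j<i$ and $I_j\cap I_i\ne\emptyset$, then $I_i\subseteq I_j$ and $\nu_i$ is a descendant of $\nu_j$;*

*(P2) every non-empty open interval contains intervals $I_i$ whose labels $\nu_i$ run through all the children of some node.*

**Proof of Claim 4:** Enumerate the non-empty open intervals with rational endpoints and treat them in turn. When an interval $Q$ is treated, finitely many $I_j$ have been placed. Choose a non-empty open subinterval $Q_0\subseteq Q$ that contains none of their endpoints. Each $I_j$ that meets $Q_0$ then contains $Q_0$. By (P1), these intervals are nested and their labels lie on one branch.

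Let $\nu$ be the label of the last of them, or the root if there is none. Place pairwise disjoint closed intervals in $Q_0$, one for each child of $\nu$, and label them by these children. This preserves (P1) and gives (P2) for $Q$. ◁

*Construction of the plant.* Let $(c_i,w_i,\gamma_i)$ be the observation at $\nu_i$. Choose numbers $a_i$ with

$$a_1\ge2,\qquad a_{i+1}\ge a_i+2,\qquad e^{-a_i}\le\ell_i. \tag{6.4}$$

Let $b_i(x_1,x_2)$ be smooth, supported in $[a_i,a_i+1]\times[m_i-\ell_i,m_i+\ell_i]$, and non-zero at $(a_i+\frac12,m_i)$. Let $\varphi$ be a smooth function of $x_1$ that equals $w_i$ on $[a_i,a_i+1]$ for every $i$. Put $h(x)=x_3^2+\chi(1-x_1)$. The plant is

$$\begin{aligned}\dot x_1&=x_1+h(x)u_1,\\ \dot x_2&=x_1e^{-x_1}\sin u_4+h(x)u_2,\\ \dot x_3&=\sum_i b_i(x_1,x_2)\big(c_i'\psi(\varphi(x_1),\theta)-\gamma_i\big)+h(x)u_3 .\end{aligned} \tag{6.5}$$

The sum is locally finite. So (6.5) has the form (1.2), with smooth $f,g,\varphi$ and with $f(0,0)=0$, $g(0,0)=0$.

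The function $h$ vanishes exactly on the half-plane $\Pi=\{x_1\ge1,\ x_3=0\}$. Along any motion in $\Pi$,

$$\dot x_1=x_1,\qquad|\dot x_2|\le-\tfrac{d}{dt}e^{-x_1}. \tag{6.6}$$

*Proof of (a).* We first show that for known $\theta$ every state $\xi$ can be steered to the origin.

The complement of $\Pi$ is open and connected, and $h>0$ on it. So if $\xi\notin\Pi$, we can follow a smooth path to the origin in this complement, by setting $u_4=0$ and solving (6.5) for $u_1,u_2,u_3$.

Let $\xi\in\Pi$. By (P2) and (T1), there is $i$ with

$$I_i\subset(\xi_2-e^{-\xi_1},\xi_2+e^{-\xi_1}),\qquad c_i'\psi(w_i,\theta)\ne\gamma_i .$$

By (6.4),

$$|m_i-\xi_2|<e^{-\xi_1}-3\ell_i<e^{-\xi_1}-e^{-a_i-1/2}.$$

In particular, $\xi_1<a_i+\frac12$. Apply $u_1=u_2=u_3=0$ and a constant $u_4$ with

$$\sin u_4=\frac{m_i-\xi_2}{e^{-\xi_1}-e^{-a_i-1/2}} .$$

Then $(x_1,x_2)$ reaches $(a_i+\frac12,m_i)$, and at that time $\dot x_3\ne0$. So the state is outside $\Pi$ at that time or immediately after it, and the previous case applies.

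Next we make this uniform. By continuous dependence, the input found for $(\xi,\theta)$ steers all nearby pairs into the ball $|x|<\frac12$, along nearby trajectories. For each integer $R$, finitely many such neighborhoods cover the compact set $\{|\xi|\le R\}\times\Theta$. Hence this ball can be reached with time, state and input bounded in terms of $R$ alone.

In the ball $|x|\le\frac12$, the input

$$u=-\frac{(2x_1,x_2,x_3,0)'}{h(x)}$$

gives $\dot x=-x$ and satisfies $|u|\le2|x|/\chi(\frac12)$. Use this input alone if $|\xi|\le\frac12$. Otherwise use it after the steering input for $R=\lceil|\xi|\rceil$. Regarded as functions of time, these inputs verify (A2) with $k=0$ and $\sigma=1$.

*Proof of (b).* Fix a controller. We may assume that for each $\theta$ there is a solution on $\mathbb R_+$ from $(1,0,0)'$, since otherwise (b) holds. Put $t_i=\ln a_i$. We construct nodes $\mu_1,\mu_2,\dots$, each equal to or descended from the previous one, with two properties:

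* all $\theta\in Z(\mu_i)$ have the same solution on $[0,t_i]$, and this solution lies in $\Pi$;
* $\mu_i$ is the root, or $\mu_i=\nu_j$ for some $j<i$ with $|x_2(t_j)-m_j|\le2\ell_j$.

Let $\mu_1$ be the root. All the $b_i$ vanish for $x_1\le a_1$. So on $[0,t_1]$ the solution for any $\theta$ stays in $\Pi$, and it is also a closed-loop solution for every other parameter. Uniqueness gives the first property.

Given $\mu_i$, define

$$\mu_{i+1}=\begin{cases}\mu_i&\text{if }|x_2(t_i)-m_i|>2\ell_i,\\ \nu_i&\text{otherwise.}\end{cases}$$

Consider the second case, and suppose that $\mu_i=\nu_j$ as in the second property. By (6.6) and (6.4),

$$|x_2(t_i)-m_j|\le2\ell_j+e^{-a_j}\le3\ell_j .$$

So $x_2(t_i)\in I_j\cap I_i$, and $\nu_i$ descends from $\nu_j$ by (P1). Hence $Z(\mu_{i+1})\subseteq Z(\mu_i)$ in all cases, and the second property persists.

Take $\theta\in Z(\mu_{i+1})$, with closed-loop solution $(x,u)$. On $[t_i,t_{i+1}]$ define a curve $\bar x$ in $\Pi$ by

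$$\bar x_1=e^t,\qquad\dot{\bar x}_2=\bar x_1e^{-\bar x_1}\sin u_4,\qquad\bar x_2(t_i)=x_2(t_i),\qquad\bar x_3=0 .$$

Only the $i$-th term of the sum in (6.5) can be non-zero along $\bar x$. In the first case, (6.6) gives $|\bar x_2-m_i|>\ell_i$, so $b_i$ vanishes along $\bar x$. In the second case, $c_i'\psi(w_i,\vartheta)=\gamma_i$ for every $\vartheta\in Z(\nu_i)$.

Thus $\bar x$ solves (6.5) with input $u$ for every parameter in $Z(\mu_{i+1})$. By uniqueness for the differential equation, $x=\bar x$. So $(x,u)$ is a closed-loop solution on $[0,t_{i+1}]$ for every parameter in $Z(\mu_{i+1})$. Uniqueness for the closed loop completes the induction.

The sets $Z(\mu_i)$ are non-empty, compact and nested, so they have a common point $\theta$. For this parameter, $x_1(t)=e^t$ for all $t\ge0$. ◁

**Proof of Proposition 5.1:** If $\operatorname{rk}K\ge L$ for an integer $L$, there is a chain of length $L$. To build it, start from $S=K$. At step $j$, choose $\vartheta_j\in S$ and an $o_j$ that contradicts it and satisfies $\operatorname{rk}(S\cap[o_j])\ge L-j$. Then replace $S$ by $S\cap[o_j]$. In the same way, descending an evasion tree produces an infinite chain.

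(a) Along a chain, the intersections of the corresponding affine subspaces are non-empty and strictly decreasing. So a chain has length at most $l$.

(b) We use the theorem of Frisch [6] that the ring of germs of real-analytic functions along a compact cube is Noetherian. Cover $K$ by finitely many compact cubes in $U$. Given an infinite chain, put $p_j=c_j'\psi(w_j,\cdot)-\gamma_j$. For large $j$, on each cube, $p_j$ belongs to the ideal generated by $p_1,\dots,p_{j-1}$. Then $p_j(\vartheta_j)=0$, a contradiction.

(c) Suppose that a tree exists. By (T1) and (T2), the root has a child $\nu$ with $\emptyset\neq Z(\nu)\ne K$. The hypothesis makes $Z(\nu)$ countable. Enumerate it. Descend from $\nu$, choosing at the $j$-th step a child whose observation contradicts the $j$-th point. This gives nested non-empty compact sets with empty intersection, which is impossible.

(d) We may take $c=1$. In any non-empty compact $S\subseteq K$, choose $\vartheta\in S$ with the largest second coordinate. If an observation with $\gamma=0$ agrees with some $\theta\in S$, then $\vartheta_2\ge\theta_2\ge w$, so it agrees with $\vartheta$. Hence every observation that contradicts $\vartheta$ and is compatible with $S$ has $\gamma\neq0$. It therefore imposes $\theta_1(w-\theta_2)=\gamma$.

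Apply this choice twice in succession, starting from $S=K$. The two observations obtained must have different values of $w$, so together they determine $\theta$. A singleton has rank $0$. Hence $\operatorname{rk}K\le2$.

(e) We use a dimension count of the kind found in [23,24]. A chain of length $L$ for $\psi+P$ gives points $w_i,\vartheta_j,\theta$ with

$$(\psi+P)(w_i,\vartheta_j)=(\psi+P)(w_i,\theta),\qquad1\le i<j\le L, \tag{6.7}$$

while equality fails for $i=j$. This forces the $w_i$ to be distinct, and $\vartheta_1,\dots,\vartheta_L,\theta$ to be distinct. Such configurations form an open set of dimension $D=L(p+l)+l$.

The system (6.7) consists of $E=L(L-1)/2=L(p+l+1)$ affine equations for $P$, and $E>D$. Their linear parts are independent, because polynomials of degree at most $L^2$ interpolate arbitrary values at the at most $L^2$ distinct points involved.

Let $M$ be the dimension of the space of polynomials. Near each configuration, (6.7) expresses $E$ of the coefficients of $P$ as locally Lipschitz functions of the configuration and of the other $M-E$ coefficients. So the polynomials that admit a chain of length $L$ lie in countably many Lipschitz images of subsets of $\mathbb R^{M-E+D}$. Since $M-E+D<M$, they form a null set.

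(f) For every $s$, the conditions $\theta\le s$ and $\theta\ge s$ are observations. They have $\gamma=0$, with $w=(1,-s)$ and $w=(-1,s)$ respectively. Give a node with $Z=[a,b]$ the two children $\theta\le(2a+b)/3$ and $\theta\ge(a+2b)/3$. Then (T1) and (T2) hold. ◁

**Proof of Proposition 5.2:** The polar angle of $(x_1,x_2)$ increases at unit speed, and

$$\dot r=\kappa r,\qquad\dot\eta=2\kappa\eta+\chi(-x_1)u,\qquad0\le\kappa+1\le4 .$$

*Known parameter.* Use $u=k(\theta,x)=-\eta^3$. The function $W=r^2+\eta^2$ satisfies

$$\dot W\le\big(-2+4(\kappa+1)\big)W,$$

so solutions exist for all $t\ge0$. The sets $\{r\le1\}$ and $\{|\eta|\le1\}$ are forward invariant, and $\kappa=-1$ on both.

Every solution has entered one of these sets by time $3\pi$. To see this for $r\neq0$, choose $t_0\in[0,2\pi)$ such that $x_1(t_0+s)=-r(t_0+s)\sin s$. For $s\in[0,\pi]$ we have $\kappa=-1$. Suppose that $r(t_0+\pi)>1$. Then for $s\in[\pi/6,\pi/2]$ we have $-x_1\ge e^{\pi/2}/2>1$, and so $\frac{d}{dt}\eta^2\le-2\eta^4$. This gives $\eta^2\le3/(2\pi)<1$ at time $t_0+\pi/2$.

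Define

$$V(\theta,x)=W\exp\Big(4\int_0^{3\pi}(\kappa+1)\,dt\Big),$$

where the integral is taken along the closed-loop solution that starts at $x$. This function is smooth and satisfies $W\le V\le e^{48\pi}W$. The integrand vanishes for $t\ge3\pi$. So the derivative of the integral along solutions is $-(\kappa+1)$, and $\dot V\le-2V$. On bounded sets, $W$ is comparable to $|x|^2$, uniformly in $\theta\in[0,1]$. Thus (H1), (H2) and (A2) hold.

*Unknown parameter.* Fix a controller. Let $A_0$ be the set of parameters that have a bounded solution on $\mathbb R_+$ from $(0,-100,0)'$. Along these solutions, $x_1=r\sin t$.

Suppose that all parameters in a non-empty set $A_j\subseteq A_0$ share one solution on $[0,2\pi j]$, with $r(2\pi j)\ge100\cdot2^j$. This holds for $j=0$. Let $\zeta_j$ be the value of $x_3/r^2$ at time $2\pi j$. Obtain $A_{j+1}$ from $A_j$ by removing the open interval with center $\zeta_j$ and radius $0.08\cdot4^{-j}$.

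Take $\theta,\vartheta\in A_{j+1}$ and follow the solution for $\theta$. On $[2\pi j,2\pi j+\pi]$ the input has no effect, $x_3/r^2$ is constant, and $r\ge100\cdot2^je^{-\pi}$. Therefore

$$|x_3-\vartheta r^2|\ge800e^{-2\pi}>\sqrt2,$$

and the same holds for $\theta$. On the following half-turn, $\chi(x_1-1)=0$. So throughout the turn, $\kappa=-1+4\chi(x_1-1)$ for both parameters. By uniqueness, they share one solution on $[0,2\pi(j+1)]$.

Moreover, $x_1\ge2$ for $t-2\pi j\in[\pi/6,5\pi/6]$. Hence $\ln r$ increases during the turn by at least $-2\pi+8\pi/3>\ln2$. This continues the induction.

A parameter that lies in every $A_j$ would have an unbounded solution. So the removed intervals cover $A_0$. Their total length is less than $0.22$, and therefore $A_0\neq[0,1]$. ◁

## 7. Concluding Remarks

On a compact parameter set, controllability with known parameters implies adaptive regulation for all plants built from $\psi$ exactly when $\psi$ is tree-free. Linearity is one way to satisfy this condition, and neither linearity nor smoothness decides it.

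Several questions remain open.

(i) The selection rule is explicit in cases (a), (d) and (e) of Proposition 5.1, where either any minimizer or an extreme one keeps the number of switchings bounded. We give no algorithm for computing centers in general.

(ii) As in the theorems of [11], noise and disturbances are excluded.

(iii) Under (A1) alone and with infinite rank, we prove regulation but not a $KL$ estimate.

(iv) Proposition 5.2 shows that smooth stabilizers do not remove the need for a condition on $\psi$. We have not determined the exact condition for that narrower class of plants.

**References**

[1] Angeli, D. and E. Mosca, "Lyapunov-Based Switching Supervisory Control of Nonlinear Uncertain Systems", *IEEE Transactions on Automatic Control*, 47, 2002, 500-505.

[2] Angluin, D., "Queries and Concept Learning", *Machine Learning*, 2, 1988, 319-342.

[3] Annaswamy, A. M., F. P. Skantze and A.-P. Loh, "Adaptive Control of Continuous Time Systems with Convex/Concave Parametrization", *Automatica*, 34, 1998, 33-49.

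[4] Bousquet, O., S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff, "A Theory of Universal Learning", *Proceedings of the ACM Symposium on Theory of Computing*, 2021.

[5] Chase, H. and J. Freitag, "Bounds in Query Learning", *Proceedings of the Conference on Learning Theory*, 2020.

[6] Frisch, J., "Points de platitude d'un morphisme d'espaces analytiques complexes", *Inventiones Mathematicae*, 4, 1967, 118-138.

[7] Hanneke, S., R. Livni and S. Moran, "Online Learning with Simple Predictors and a Combinatorial Characterization of Minimax in 0/1 Games", *Proceedings of the Conference on Learning Theory*, 2021.

[8] Hespanha, J. P., D. Liberzon and A. S. Morse, "Supervision of Integral-Input-to-State Stabilizing Controllers", *Automatica*, 38, 2002, 1327-1335.

[9] Ho, D., H. M. Le, J. C. Doyle and Y. Yue, "Online Robust Control of Nonlinear Systems with Large Uncertainty", *Proceedings of AISTATS*, 2021.

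[10] Karafyllis, I., A. Aslanidis and M. Krstic, "Adaptive Regulation with Global KL Guarantees", arXiv:2301.04300.

[11] Karafyllis, I., M. Kontorinaki and M. Krstic, "Adaptive Control by Regulation-Triggered Batch Least-Squares Estimation of Non-Observable Parameters", arXiv:1811.10833. See also *IEEE Transactions on Automatic Control*, 65, 2020, 2842-2855.

[12] Karafyllis, I. and M. Krstic, "Adaptive Certainty-Equivalence Control with Regulation-Triggered Finite-Time Least-Squares Identification", *IEEE Transactions on Automatic Control*, 63, 2018, 3261-3275.

[13] Karafyllis, I. and M. Krstic, *Robust Adaptive Control: Deadzone-Adapted Disturbance Suppression*, SIAM, 2025.

[14] Krstic, M., I. Kanellakopoulos and P. Kokotovic, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[15] Li, H., "Adaptive Control for General Nonlinear Stochastic Systems", arXiv:2610.35182.

[16] Lin, W. and C. Qian, "Adaptive Control of Nonlinearly Parameterized Systems: The Smooth Feedback Case", *IEEE Transactions on Automatic Control*, 47, 2002, 1249-1266.

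[17] Littlestone, N., "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm", *Machine Learning*, 2, 1988, 285-318.

[18] Liu, Z., "Fundamental Limits of Adaptive Stabilization with an Unknown Growth Exponent", arXiv:2609.02740.

[19] Lopez, B. T. and J.-J. E. Slotine, "Universal Adaptive Control of Nonlinear Systems", *IEEE Control Systems Letters*, 6, 2022, 1826-1830.

[20] Ortega, R., V. Gromov, E. Nuño, A. Pyrkin and J. G. Romero, "Parameter Estimation of Nonlinearly Parameterized Regressions without Overparameterization nor Persistent Excitation: Application to System Identification and Adaptive Control", arXiv:1910.08016.

[21] Russo, D. and B. Van Roy, "Eluder Dimension and the Sample Complexity of Optimistic Exploration", *Advances in Neural Information Processing Systems*, 26, 2013.

[22] Safonov, M. G. and T.-C. Tsao, "The Unfalsified Control Concept and Learning", *IEEE Transactions on Automatic Control*, 42, 1997, 843-847.

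[23] Sauer, T., J. A. Yorke and M. Casdagli, "Embedology", *Journal of Statistical Physics*, 65, 1991, 579-616.

[24] Sontag, E. D., "For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification", *Journal of Nonlinear Science*, 12, 2002, 553-583.

[25] Tyukin, I. Y., D. V. Prokhorov and C. van Leeuwen, "Adaptation and Parameter Estimation in Systems with Unstable Target Dynamics and Nonlinear Parametrization", *IEEE Transactions on Automatic Control*, 52, 2007, 1543-1559.

[26] Xie, L.-L. and L. Guo, "How Much Uncertainty Can Be Dealt with by Feedback?", *IEEE Transactions on Automatic Control*, 45, 2000, 2203-2217.
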